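\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title[]{Singular distributions for sums of operators that are free over the diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The sum of two free selfadjoint random variables without atoms has an absolutely continuous distribution. We show that this fails for freeness over a commutative algebra $\cL$. Every compactly supported probability measure which vanishes on the sets of Hausdorff dimension zero is the distribution of a sum $X+Y$, where $X,Y$ are selfadjoint, free over a suitable $\cL$ in a tracial von Neumann algebra, and $X-b,Y-b$ are injective for all selfadjoint $b\in\cL$. Without a trace, such a sum can even have an eigenvalue, with $\cL=\mathbb C^3$.
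\end{abstract}
\maketitle

\section{Introduction}

Free additive convolution is a strongly regularizing operation. Bercovici and Voiculescu proved in \cite{BV} that an atom of the sum of two free selfadjoint random variables always comes from atoms of the summands. Belinschi proved in \cite{B08} that the sum has no singular continuous part unless one summand is a scalar. In particular, if the summands have no atoms, then the distribution of the sum is absolutely continuous. Independent permutation invariant random matrices are asymptotically free over the diagonal \cite{ACDGM}, so it is natural to ask what remains of these facts when a commutative algebra takes the place of the scalars. The study of atoms in this setting was started in \cite{B18}. Here we show by examples how little of the singular spectrum, other than eigenvalues, such results can control.

To be precise, let $(\cA,\tau)$ be a tracial von Neumann algebra, $\cL\subset\cA$ an Abelian von Neumann subalgebra, and $E$ the trace-preserving conditional expectation onto $\cL$. Let $X,Y\in\cA$ be selfadjoint and free over $\cL$. An element of $\cL$ can be moved from one summand to the other, so a useful hypothesis should not be affected by such shifts. Following \cite{BBL}, we say that $X$ has \emph{no atoms over $\cL$} if $X-b$ is injective for every $b=b^*\in\cL$.

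The main theorem of \cite{B18} concerns a nonzero projection $P$ with $(X+Y)P=aP$. It produces, from the subordination functions, selfadjoint $b,c\in\cL$ such that the kernel of $cXc-b$ is larger than that of $c$, and likewise for $Y$. The weight $c$ is injective when $E[P]$ is. Belinschi, Bercovici and Liu \cite[Theorem 3.2]{BBL} showed that if $E[P]$ is invertible, then $X$ and $Y$ have atoms over $\cL$; this needs neither a trace nor commutativity. The recent intersection formula of Mghirbi and Douglas \cite{MD} handles the tracial case without invertibility. It implies that $X+Y$ has no eigenvalue if $X$ and $Y$ have no atoms over $\cL$ (see Remark \ref{atoms}).

Our main result, Theorem \ref{main}, is close to a converse. Every compactly supported probability measure which gives no mass to sets of Hausdorff dimension zero is the distribution of such a sum, for a suitable pair $\cL\subset\cA$. The summands have no atoms over $\cL$, and all the operators $cXc-b$, $cYc-b$ with $c$ injective are injective as well. Thus none of the results above extends from eigenprojections to spectral projections of sets of dimension at most $\kappa$, for any $\kappa>0$, even when the spectral projection equals $1$. If the measure has a H\"older continuous distribution function, as the middle-thirds Cantor measure does, then $\cL$ can be a Cartan subalgebra of a ${\rm II}_1$ factor. In that case $X+Y$ is an ergodic Schr\"odinger operator on the $4$-regular tree, with small hopping and prescribed density of states. We do not decide whether nonatomic measures of dimension zero can occur. A second example, Theorem \ref{notrace}, shows that without a trace the sum can have an eigenvalue although neither summand has an atom over $\cL=\mathbb C^3$.

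On $\mathbb Z$, limit-periodic operators with spectrum of zero measure were constructed by Avila \cite{Av}. On trees, periodic operators have no singular continuous spectrum \cite{ABS}, and the singular continuous examples of \cite{Br} use radial symmetry in place of a group invariance. For bounded invariant potentials on a free group, the density of states is log-H\"older continuous \cite{Bo}. We know of no earlier invariant potential on a regular tree of degree at least three whose spectrum has measure zero.

Our proof adapts the inverse KAM method of Craig \cite{Cr} and P\"oschel \cite{Po} on $\mathbb Z^d$, in which the eigenvalues are prescribed and the potential is solved for. That method requires small divisors which decay subexponentially. This is impossible on the tree, where a bounded function takes two values within $O(3^{-n})$ of each other in every ball of radius $n$. We therefore control the divisors only on average against a majorant of the error, and we build the group action from these majorants. Errors are measured with a small fractional power, as in \cite{AM}, which makes the remaining losses harmless.

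\section{Analytic and arithmetic tools}

Let $\Gamma\subset SL_2(\mathbb Z)$ be generated by
$$
\alpha=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad
\beta=\begin{pmatrix}1&0\\2&1\end{pmatrix}.
$$
By Sanov's theorem, $\Gamma$ is free on these generators. We write $|\gamma|$ for word length. Given a measure-preserving action of $\Gamma$ on a standard probability space $\Omega$, put $\cL=L^\infty(\Omega)$ and $\cA=\cL\rtimes\Gamma$, with the usual $\tau$ and $E$. The canonical unitaries satisfy $u_\gamma fu_\gamma^*=f\circ\gamma^{-1}$, and $T\in\cA$ has Fourier coefficients $T_\gamma=E[Tu_\gamma^*]$. We abbreviate
$$
u=u_\alpha,\qquad v=u_\beta,\qquad A=u+u^*+v+v^*.
$$
The subalgebras $\cL\rtimes\langle\alpha\rangle$ and $\cL\rtimes\langle\beta\rangle$ are free over $\cL$.

The algebra $\cA$ acts by decomposable operators on $L^2(\Omega;\ell^2(\Gamma))$. In the fiber over $x$, a function $f\in\cL$ multiplies by $\gamma\mapsto f(\gamma x)$, and $u_\gamma$ is left translation. Hence $V+\varepsilon A$, for $V=V^*\in\cL$, is a Schr\"odinger operator on the Cayley tree, and its distribution is the density of states. The next lemma is a familiar argument for Jacobi matrices; compare \cite{DS}.

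\begin{lemma}\label{jacobi}
Let $V,\varepsilon\in\cL$ be selfadjoint, with $\varepsilon$ invariant under $\Gamma$ and positive almost everywhere. Then
\begin{equation}\label{XY}
X=V+\varepsilon(u+u^*),\qquad Y=\varepsilon(v+v^*)
\end{equation}
are free over $\cL$. If $b,c\in\cL$ are selfadjoint and $c$ is injective, then $cXc-b$ and $cYc-b$ are injective.
\end{lemma}

\begin{proof}
Freeness was noted above. Represent $\cL\rtimes\langle\alpha\rangle$ on $L^2(\Omega;\ell^2(\mathbb Z))$ in the same way as $\cA$. Almost every fiber of $cXc-b$ is tridiagonal with nonzero off-diagonal entries, so its kernel has dimension at most two. If $q$ is the kernel projection, this says that $\sum_{n\in\mathbb Z}E[q](\alpha^nx)\le2$ almost everywhere. Each term has integral $\tau(q)$, so $q=0$. The same argument applies to $Y$.
\end{proof}

For $t\colon\Gamma\to[0,\infty)$, set
$$
|t|_0=\sum_\gamma t(\gamma),\qquad |t|_1=\sum_\gamma|\gamma|\,t(\gamma).
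$$
We denote convolution by $*$ and its unit by $\delta$. Then
\begin{equation}\label{tame}
|t*t'|_0=|t|_0|t'|_0,\qquad |t*t'|_1\le|t|_1|t'|_0+|t|_0|t'|_1.
\end{equation}
For a fixed $s\in(0,1]$ and $T\in\cA$, define $[T](\gamma)=\|T_\gamma\|^s$. If $|[T]|_0<\infty$, the Fourier series of $T$ converges in norm. Subadditivity of $a\mapsto a^s$ gives
\begin{equation}\label{calc}
[S+T]\le[S]+[T],\qquad [ST]\le[S]*[T],\qquad \|T\|^s\le|[T]|_0.
\end{equation}
The first inequality also holds for norm convergent series.

For an odd prime $p$, let $G_p=SL_2(\mathbb Z/p\mathbb Z)$ and let $\pi_p\colon\Gamma\to G_p$ be reduction. Suppose that $G_p$ is enumerated as $g_0,\dots,g_{m-1}$, with indices read modulo $m$. We call $\gamma\ne1$ \emph{resonant} if
$$
\pi_p(\gamma)g_i\in\{g_{i-1},g_i,g_{i+1}\}\quad\text{for some }i.
$$
The set of resonant elements is closed under inverses. We need it to be light with respect to a given weight. The proof combines the counting of prime divisors used in quantitative residual finiteness \cite{BR} with the concatenation of cosets used for Hamiltonian paths \cite{PR}.

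\begin{lemma}\label{prime}
Let $|t|_1<\infty$ and $n\ge1$. There are a prime $p$, whose position in the list of primes is between $n+1$ and $2n$, and an enumeration of $G_p$, such that the set $R$ of resonant elements satisfies
$$
\sum_{\gamma\in R}t(\gamma)\le\frac{10|t|_1}{n}.
$$
\end{lemma}

\begin{proof}
We first enumerate $G_p$ so that the quotients $g_{i+1}g_i^{-1}$ take at most $2p$ values. List the upper unipotent subgroup by the powers of a generator; consecutive terms have a single quotient. Given a list for a subgroup $H$ of a group $K$, list $K$ by concatenating right translates of it, one for each right coset. This adds at most $[K:H]-1$ quotients. Apply this to pass to the upper triangular subgroup (index $p-1$), and then to $G_p$ (index $p+1$). Including the quotient which closes the cycle, we get at most $1+(p-2)+p+1=2p$ values. Let $\Delta$ consist of these values and their inverses, so $|\Delta|\le4p$.

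Now choose $p$ uniformly among the $n$ allowed primes, and conjugate the enumeration by a uniform $h\in G_p$. An element $\gamma\neq1$ is then resonant exactly when $\pi_p(\gamma)\in\{1\}\cup h\Delta h^{-1}$.

Since $\Gamma$ is torsion-free, $\gamma$ has a nonzero off-diagonal entry. Its modulus is at most $3^{|\gamma|}$, so it has at most $|\gamma|$ odd prime divisors. Therefore $\pi_p(\gamma)$ is scalar with probability at most $|\gamma|/n$.

Suppose that $g=\pi_p(\gamma)$ is not scalar. A matrix commuting with $g$ has the form $a+bg$, and for each $b$ the equation $\det(a+bg)=1$ has at most two solutions $a$. The centralizer of $g$ thus has at most $2p$ elements, and its conjugacy class has at least $(p^2-1)/2$. It follows that $g\in h\Delta h^{-1}$ with conditional probability at most $8p/(p^2-1)\le9/p\le9/n$.

Altogether, $\gamma$ is resonant with probability at most $10|\gamma|/n$. Multiply by $t(\gamma)$ and sum.
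\end{proof}

\section{Singular distributions}

We begin by constructing one action of $\Gamma$ which will serve for all distributions. Put
$$
\eta_k=2^{-30(3/2)^k},\qquad \Lambda_k=\eta_k^{-1/3},\qquad z_k=\Lambda_k\eta_k=\eta_k^{2/3},\qquad k\ge0.
$$
Note that $\sum_kz_k\le2^{-19}$ and $\Lambda_{k+1}\ge2\Lambda_k$. Let $q_0=\delta$, and let $t_0$ equal $\eta_0/4$ on the four elements of length one and zero elsewhere. We define $t_k$ and $q_k$ recursively so that
\begin{equation}\label{ind}
|t_k|_0\le\eta_k,\qquad |t_k|_1\le\eta_0+10\sum_{j<k}z_j\le1,\qquad |q_k|_0\le\frac54.
\end{equation}

Given $t_k$, apply Lemma \ref{prime} with $n=\lceil80/\eta_{k+1}\rceil$. We obtain a prime $p_k$ and an enumeration of $G_{p_k}$ whose resonant set $R_k$ satisfies $|t_k1_{R_k}|_0\le\eta_{k+1}/8$. Set
\begin{align*}
h_k&=\sum_{n\ge0}\Lambda_k^n\,t_k^{*n},&
r_k&=t_k1_{R_k}+\sum_{n\ge1}(2\Lambda_k)^n\,t_k^{*(n+1)},\\
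q_{k+1}&=h_k*q_k*h_k,&
t_{k+1}&=r_k+\frac{\eta_{k+1}}2\,q_{k+1}.
\end{align*}
Let us check \eqref{ind} at $k+1$. By \eqref{tame}, we have $|h_j|_0\le(1-z_j)^{-1}$ and $|h_j|_1\le2\Lambda_j$ for $j\le k$. Consequently
$$
|q_{k+1}|_0\le\prod_{j\ge0}(1-z_j)^{-2}\le\frac54,\qquad
|q_{k+1}|_1\le\frac54\sum_{j\le k}4\Lambda_j\le10\Lambda_k.
$$
Since $\eta_k^{1/6}\le1/32$, we also have
\begin{equation}\label{rk}
|r_k|_0\le\frac{\eta_{k+1}}8+4\eta_k^{5/3}\le\frac{\eta_{k+1}}4,
\end{equation}
while
$$
|r_k|_1\le|t_k|_1+\sum_{n\ge1}(n+1)(2z_k)^n\le|t_k|_1+5z_k.
$$
Hence $|t_{k+1}|_0\le(\frac14+\frac58)\eta_{k+1}$, and
$$
|t_{k+1}|_1\le|t_k|_1+5z_k+5\eta_{k+1}\Lambda_k\le|t_k|_1+10z_k.
$$
This closes the recursion.

The primes $p_k$ come from disjoint ranges, so they are distinct. The $j$-th prime is at most $j^2$ for $j\ge2$, so $p_k\le(162/\eta_{k+1})^2\le\eta_{k+1}^{-3}$. Write $m_k=|G_{p_k}|\le\eta_{k+1}^{-9}$. Summing a geometric series in the exponent gives
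\begin{equation}\label{size}
N_k:=m_0m_1\cdots m_k\le\eta_{k+1}^{-27}\le\eta_k^{-41}.
\end{equation}

From now on $\Omega=\prod_{k\ge0}G_{p_k}$, with Haar measure, and $\Gamma$ acts by left multiplication. The action is free, because an element $\gamma\ne1$ is trivial modulo only finitely many primes. It is ergodic, because $\alpha$ and $\beta$ generate $SL_2(\mathbb Z/N\mathbb Z)$ for odd $N$, so that $\Gamma$ is dense in $\Omega$. Thus $\cA$ is a ${\rm II}_1$ factor and $\cL$ is a Cartan subalgebra.

The following lemma is the KAM step of the argument. The numbers $t_k$ were defined without reference to any operator; they will now majorize the successive errors.

\begin{lemma}\label{kam}
Let $0<\kappa\le1$ and $0<\varepsilon\le2^{-4000/\kappa}$. Suppose that $D=D^*\in\cL$ satisfies, almost everywhere,
\begin{equation}\label{sep}
|D(\gamma x)-D(x)|\ge N_k^{-1/\kappa},\qquad k\ge0,\quad\gamma\notin R_k\cup\{1\}.
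\end{equation}
Then there are $V=V^*\in\cL$ and a unitary $U\in\cA$ such that
$$
U(V+\varepsilon A)U^*=D.
$$
If $D$ is continuous, then $V$ can be chosen continuous.
\end{lemma}

\begin{proof}
Take $s=\kappa/125$. Then $\varepsilon^s\le2^{-32}=\eta_0/4$, and \eqref{size} gives $N_k^{s/\kappa}\le\Lambda_k$. We construct unitaries $U_k\in\cA$ and selfadjoint $V_k\in\cL$ such that
\begin{gather}
U_k(V_k+\varepsilon A)U_k^*=D+T_k,\qquad E[T_k]=0,\qquad [T_k]\le t_k,\label{K1}\\
[U_kWU_k^*-W]\le\|W\|^s(q_k-\delta)\qquad\text{for all }W\in\cL.\label{K2}
\end{gather}
We start with $U_0=1$, $V_0=D$ and $T_0=\varepsilon A$.

Assume that step $k$ is done, and write $T=T_k$. Define
$$
T'=\sum_{\gamma\notin R_k\cup\{1\}}T_\gamma u_\gamma,\qquad
S=\sum_{\gamma\notin R_k\cup\{1\}}\frac{T_\gamma}{D-D\circ\gamma^{-1}}\,u_\gamma.
$$
By \eqref{sep}, $[S]\le\Lambda_kt_k$, and by construction $SD-DS=-T'$. The element $T'$ is selfadjoint because $R_k$ is closed under inverses. Taking adjoints, we see that $S+S^*$ commutes with $D$. Its Fourier coefficients vanish on $R_k\cup\{1\}$, and \eqref{sep} forces the others to vanish too. Thus $S^*=-S$, and $U_{k+1}=e^SU_k$ is unitary.

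By \eqref{calc}, $[e^{\pm S}-1]\le h_k-\delta$. Insert $e^{\pm S}=1+(e^{\pm S}-1)$ and $U_kWU_k^*=W+(U_kWU_k^*-W)$ into $U_{k+1}WU_{k+1}^*$ and expand. Comparing term by term with $h_k*q_k*h_k$ gives \eqref{K2} at $k+1$.

Let $\operatorname{ad}_S$ denote the commutator with $S$. Since $\operatorname{ad}_SD=-T'$, we have $e^S(D+T)e^{-S}=D+Z$, where
$$
Z=(T-T')+\sum_{n\ge1}\frac1{n!}\operatorname{ad}_S^{\,n}\Big(T-\frac{T'}{n+1}\Big).
$$
Here $[T-T']\le t_k1_{R_k}$ and $[T-T'/(n+1)]\le t_k$. The $n$-th summand is therefore majorized by $(2\Lambda_k)^nt_k^{*(n+1)}$, and so $[Z]\le r_k$.

It remains to remove $E[Z]$ by correcting the potential. By \eqref{K2} and \eqref{ind}, the map $\Phi(W)=E[U_{k+1}WU_{k+1}^*]$ on the selfadjoint part of $\cL$ is within $1/4$ of the identity in norm. It is thus invertible, with $\|\Phi^{-1}\|\le2$. Put
$$
W_k=-\Phi^{-1}(E[Z]),\qquad V_{k+1}=V_k+W_k,\qquad T_{k+1}=Z+U_{k+1}W_kU_{k+1}^*.
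$$
Then $E[T_{k+1}]=0$, and $\|W_k\|^s\le2|r_k|_0\le\eta_{k+1}/2$ by \eqref{rk}. Hence
$$
[T_{k+1}]\le r_k+\frac{\eta_{k+1}}2\,q_{k+1}=t_{k+1},
$$
which is \eqref{K1} at $k+1$.

Finally, \eqref{calc} gives $\|S\|\le z_k$ at step $k$, as well as $\|W_k\|\le\eta_{k+1}$ and $\|T_k\|\le\eta_k$. So $U_k$ and $V_k$ converge in norm, and we may pass to the limit in \eqref{K1}. If $D$ is continuous, every operation above preserves continuity of Fourier coefficients, including the Neumann series for $\Phi^{-1}$. In that case $V$ is continuous.
\end{proof}

We are ready for the main theorem.

\begin{theorem}\label{main}
In each case below, $X$ and $Y$ are bounded, selfadjoint and free over a commutative von Neumann subalgebra of a tracial von Neumann algebra. The operators $cXc-b$ and $cYc-b$ are injective for all selfadjoint $b,c$ in that subalgebra with $c$ injective.
\begin{enumerate}
\item Let $\mu$ be a compactly supported probability measure such that $\mu(I)\le(|I|/\rho)^\kappa$ for all intervals $I$, where $\rho>0$ and $0<\kappa\le1$. For every $0<\varepsilon\le2^{-4000/\kappa}\rho$ there is $V=V^*\in\cL$ such that, with $X,Y$ as in \eqref{XY}, the sum $X+Y$ has distribution $\mu$.
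\item Let $0<\kappa\le1/2$ and $0<\varepsilon\le2^{-4000/\kappa}$. There is a real $V\in C(\Omega)$ such that, with $X,Y$ as in \eqref{XY}, the spectrum of $X+Y$ is a Cantor set of Hausdorff dimension at most $\kappa$.
\item Let $\mu$ be any compactly supported probability measure on $\mathbb R$ which vanishes on all Borel sets of Hausdorff dimension zero. Then $\mu$ is the distribution of $X+Y$ for a pair $X,Y$ in a possibly different algebra, not necessarily a factor. The distributions of $X$ and $Y$ can be required to have $C^\infty$ densities.
\end{enumerate}
\end{theorem}

\begin{proof}
The assertions on freeness and injectivity will follow in each case from Lemma \ref{jacobi}. For $x\in\Omega$, let $i_k(x)\in\{0,\dots,m_k-1\}$ be the position of the coordinate $x_k$ in the chosen enumeration of $G_{p_k}$.

(1) After rescaling, we may assume $\rho=1$. The digits $i_k$ are independent and uniform, so
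$$
\theta(x)=\sum_{k\ge0}\frac{i_k(x)}{N_k}
$$
is uniformly distributed on $[0,1]$. We have $J_k(x)\le N_k\theta(x)\le J_k(x)+1$, where the integer $J_k(x)=N_k\sum_{j\le k}i_j(x)/N_j$ is congruent to $i_k(x)$ modulo $m_k$. Let $\gamma\notin R_k\cup\{1\}$. By the definition of resonance, $i_k(\gamma x)-i_k(x)$ is not congruent to $0$ or $\pm1$ modulo $m_k$. Therefore $|J_k(\gamma x)-J_k(x)|\ge2$, and
$$
|\theta(\gamma x)-\theta(x)|\ge1/N_k.
$$
Let $Q$ be the quantile function of $\mu$. Since $\mu$ has no atoms, for $0<y<y'<1$ we have
$$
y'-y=\mu([Q(y),Q(y')])\le(Q(y')-Q(y))^\kappa.
$$
Thus $D=Q\circ\theta$ is bounded, has distribution $\mu$, and satisfies \eqref{sep}. By Lemma \ref{kam}, there is $V$ for which $X+Y=V+\varepsilon A$ is unitarily conjugate to $D$.

(2) Take the continuous function $D=2\sum_{k\ge0}i_kN_k^{-1/\kappa}$. Since $m_k\ge24$ and $1/\kappa\ge2$,
$$
2\sum_{k>j}m_kN_k^{-1/\kappa}\le2N_j^{-1/\kappa}\sum_{k>j}(m_{j+1}\cdots m_k)^{-1}\le N_j^{-1/\kappa}.
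$$
If $x$ and $x'$ first differ in coordinate $j$, it follows that $|D(x)-D(x')|\ge N_j^{-1/\kappa}$. For $\gamma\notin R_k\cup\{1\}$, the points $x$ and $\gamma x$ differ in coordinate $k$, so \eqref{sep} holds. Moreover, $D$ is injective, so $D(\Omega)$ is a Cantor set. For each $j$ this set is covered by $N_j$ intervals of length $N_j^{-1/\kappa}$, and hence its dimension is at most $\kappa$. By Lemma \ref{kam}, it is the spectrum of $V+\varepsilon A$ for a continuous $V$.

(3) We use a standard decomposition of $\mu$. Consider the closed sets
$$
F_n=\{y\in\mathbb R:\ \mu((y-r,y+r))\le r^{1/n}\text{ for all }0<r\le1/n\},
$$
and let $F$ be the complement of their union. Fix $\kappa\in(0,1)$. Every $y\in F$ is the center of intervals of arbitrarily small radius $r$ and mass greater than $r^\kappa$. By the $5r$-covering lemma, the $\kappa$-dimensional Hausdorff measure of $F$ is at most $10^\kappa$. So $F$ has dimension zero, and $\mu(F)=0$.

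Restrict $\mu$ to the sets $F_n\setminus\bigcup_{j<n}F_j$, discard those of mass zero, and normalize. This gives $\mu=\sum_na_n\mu_n$, where $\mu_n$ satisfies the hypothesis of (1) with $\kappa=1/n$ and some $\rho_n>0$. Choose corresponding $V_n$ and $\varepsilon_n\le1$. The norms $\|V_n\|\le\|V_n+\varepsilon_nA\|+4$ are uniformly bounded, because the $\mu_n$ have a common compact support.

Let $\Gamma$ act on $\mathbb N\times\Omega\times[0,1]$ through the middle coordinate, where $n$ has mass $a_n$. The sequences $(V_n)$ and $(\varepsilon_n)$ define bounded functions $V$ and $\varepsilon$ on this space, and $\varepsilon$ is invariant. The sum of the operators \eqref{XY} has distribution $\mu$. To finish, let $f$ be a bounded function of the last coordinate whose distribution has a $C^\infty$ density, and replace $X,Y$ by $X+f,Y-f$. This preserves the sum, the freeness and the injectivity assertions, and it convolves the distribution of each summand with a smooth density.
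\end{proof}

\begin{remark}
In (1) and (2), the sum is unitarily conjugate in $\cA$ to an element of $\cL$. Almost every fiber of $X+Y$ therefore has pure point spectrum on $\ell^2(\Gamma)$, although $X+Y$ has no eigenprojection in $\cA$. In (2), the potential $\gamma\mapsto V(\gamma x)$ is limit-periodic, that is, a uniform limit of potentials invariant under subgroups of finite index. Our potentials are correlated along the whole tree, so the theorem makes no claim about the independent matrix models of \cite{ACDGM}.
\end{remark}

\section{Invariant projections}

We return to eigenvalues. First we record why a measure with an atom cannot appear in Theorem \ref{main}. This is a consequence of \cite{MD}, and we include the deduction for completeness.

\begin{remark}\label{atoms}
Let $X,Y$ be selfadjoint elements of a tracial von Neumann algebra, free over a commutative $\cL$ and with no atoms over $\cL$. For $a\in\mathbb R$, let $P_1,P_2$ be the $2\times2$ projections onto the graphs of $X$ and $a-Y$. Write $\Tr$ for the trace with $\Tr1=2$. By \cite[Theorem 2.2]{MD},
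$$
\tau(\ker(X+Y-a))=\Tr(P_1\wedge P_2)=\max_w\{\Tr(P_1\wedge w)+\Tr(P_2\wedge w)-\Tr w\},
$$
where $w$ runs over the projections of $M_2(\cL)$, and there is a least maximizer $w$.

Put $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Selfadjointness gives $J(1-P_j)J^*=P_j$, and $\Tr P_j=1$. By the parallelogram law for projections, $J(1-w)J^*$ is also a maximizer, so it dominates $w$. Pointwise, the range of $w$ is therefore zero or a real line. Let $e\in\cL$ be the projection where this line has finite slope $b$, and $f\in\cL$ the one where it is vertical. Set $b=0$ off $e$.

If $(\xi,X\xi)$ is in the range of $w$, then $\xi=e\xi$ and $(X-b)\xi$ is in the range of $f$. The first condition gives $\Tr(P_1\wedge w)\le\tau(e)$. The second gives $\Tr(P_1\wedge w)\le\tau(f)$, by injectivity of $X-b1_{|b|\le n}$ and letting $n\to\infty$. So $\Tr(P_1\wedge w)\le\frac12\Tr w$. The same holds for $P_2$, and hence $X+Y-a$ is injective.
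\end{remark}

For the rest of the section, $\cL=\mathbb C^3$, and $E$ is a faithful normal conditional expectation which need not preserve a trace. Let $S$ be a $3\times3$ matrix with $S_{13},S_{31},S_{23},S_{32}>0$ and all other entries zero. Put
$$
w_1=S_{31}/S_{13},\qquad w_2=S_{32}/S_{23},\qquad w_3=1.
$$
Since $w_jS_{jk}=w_kS_{kj}$, there is a centered $\cL$-valued semicircular element $Z$ with $E[ZbZ]=Sb$ in a von Neumann algebra with faithful expectation \cite{Sh}. This algebra has a trace proportional to $w\circ E$.

\begin{lemma}\label{star}
Let $Z$ be a centered $\cL$-valued semicircular element with covariance $S$ as above, with respect to a faithful normal expectation.
\begin{enumerate}
\item If $w_1+w_2=1$, then $Z$ has no atoms over $\cL$.
\item In general, $d=E[\ker Z]$ satisfies $w_1d_1+w_2d_2-d_3=w_1+w_2-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b\in\mathbb R^3$ and $y>0$, let $g=E[(b+iy-Z)^{-1}]$. As $y\searrow0$, we have $iyg\to d:=E[\ker(Z-b)]$. The Cauchy transform of a semicircular element satisfies \cite{V95,HRS}
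\begin{equation}\label{dyson}
\frac1{g_j}=b_j+iy-\sum_kS_{jk}g_k,\qquad \Im g_j<0.
\end{equation}
Multiply by $w_jg_j$, add the equations for $j=1,2$, and subtract the one for $j=3$. The quadratic terms cancel, leaving
\begin{equation}\label{bal}
w_1(b_1+iy)g_1+w_2(b_2+iy)g_2-(b_3+iy)g_3=w_1+w_2-1.
\end{equation}
Taking $b=0$ and letting $y\searrow0$ proves (2).

For (1), divide the indices into the classes $\{1,2\}$ and $\{3\}$, and suppose that $d_k>0$ for some $k$. The imaginary part of \eqref{dyson} gives $1/|g_j|\ge S_{jk}|\Im g_k|$. Hence $g_j=O(y)$ for every $j$ outside the class of $k$, and the corresponding terms of \eqref{bal} tend to zero.

For $j$ in the class of $k$, equation \eqref{dyson} now reads $1/g_j=b_j+O(y)$. So $(b_j+iy)g_j$ tends to $1$ if $b_j\ne0$, and to $d_j$ if $b_j=0$. These limits are nonnegative, and the one for $j=k$ is positive. The left side of \eqref{bal} thus has a nonzero limit, which is impossible when $w_1+w_2=1$. Therefore $d=0$, and $\ker(Z-b)=0$ by faithfulness.
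\end{proof}

\begin{theorem}\label{notrace}
There are a von Neumann algebra with a faithful normal conditional expectation $E$ onto $\cL=\mathbb C^3$, and bounded selfadjoint elements $X,Y$, free over $\cL$ and with no atoms over $\cL$, such that
$$
E[\ker(X+Y)]=\Big(\frac1{10},\frac1{10},0\Big).
$$
\end{theorem}

\begin{proof}
Let $X$ and $Y$ be centered semicircular elements with covariances
$$
\begin{pmatrix}0&0&6\\0&0&3\\4&1&0\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&0&3\\0&0&6\\1&4&0\end{pmatrix}.
$$
Place them in the amalgamated free product of their algebras over $\cL$, whose expectation is again faithful and normal \cite{Ue}. The pairs $(w_1,w_2)$ are $(\frac23,\frac13)$ and $(\frac13,\frac23)$. By Lemma \ref{star}(1), neither element has an atom over $\cL$.

By additivity of the $R$-transform \cite{V95}, $X+Y$ is semicircular and its covariance is the sum of the two matrices. For this sum $w_1=w_2=\frac59$, so Lemma \ref{star}(2) gives $\frac59(d_1+d_2)-d_3=\frac19$. Equation \eqref{dyson} with $b=0$ shows that $g_1=g_2$, whence $d_1=d_2>0$. As in the proof of the lemma, this forces $g_3=O(y)$, so $d_3=0$ and $d_1=d_2=\frac1{10}$.
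\end{proof}

Here each summand lives in a tracial algebra, but the two traces disagree on $\cL$. The example shows that invertibility of $E[P]$ cannot be dropped from \cite[Theorem 3.2]{BBL}, even for a commutative algebra of dimension three. Thus a trace is needed to replace the compressions of \cite{B18} by shifts of $X$ and $Y$. With a trace, absence of atoms over $\cL$ does exclude eigenvalues of the sum, but by Theorem \ref{main} it does not exclude any compactly supported distribution that vanishes on the sets of dimension zero.

\end{document}
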